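# Projection Can Make Stochastic Gradient Descent with Momentum Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with momentum (SGDM) can be implemented with a buffer of past gradients or by extrapolating along the last displacement. Without constraints the two forms coincide, and Lei, Wang and Yuan proved that the method is stable on smooth convex losses for every momentum parameter $\beta\in[0,1)$. We ask whether this survives projection onto a convex set, which costs nothing for plain SGD. It does not, and the two forms separate. For each form we find the exact parameter threshold below which it generalizes and above which it can suffer constant excess risk. For Polyak's momentum with step size $\eta$ and $\alpha$-smooth losses, the threshold is $\alpha\eta=2(1-\beta)^3$ with a buffer and $\alpha\eta=2(1-3\beta)$ with extrapolation. For $\beta>1/3$, $n$ examples and $8n\log n\le t\le n^{3/2}$ iterations, we determine the order of the worst-case excess risk of the extrapolation form at every step size. Its best value is $\Theta(t^{-1/3})$, whereas the buffer form attains $O(n^{-1/2})$.

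**Keywords:** Algorithmic stability, momentum, projection, overfitting, excess population risk.

## 1 Introduction

Algorithmic stability explains why stochastic gradient descent (SGD) can reuse its data many times on smooth convex problems and still generalize [7, 10]. The explanation is unaffected by constraints, because Euclidean projection never moves two iterates further apart.

Lei, Wang and Yuan [9] recently extended this theory to a family of momentum methods containing those of Polyak and Nesterov. For step sizes of order at most $(1-\beta)^2/\alpha$, they obtain stability and the optimal excess population risk (EPR) $O(n^{-1/2})$. Their model space is all of $\mathbb R^d$. This lets them pass freely between the *buffer form* of momentum, which they analyze, and the *extrapolation form*, in which Nesterov's method is usually written.

With a constraint these become different algorithms. In the buffer form, the correction made by a projection is applied once. In the extrapolation form, it enters the velocity and is applied again at later steps. It is natural to ask which of them inherits the guarantees of [9]. Our contributions are as follows.

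1). To each form we associate an explicit quantity $\Gamma$, which equals the step size when $\beta=0$. If $\alpha\Gamma\le2$, the method is stable on every closed convex set. This yields optimal EPR rates for the buffer form at every $\beta$, and for the extrapolation form at $\beta<1/3$.

2). The threshold is exact. If $\alpha\Gamma>2$, there is a problem of polynomial dimension on which the training error vanishes and the EPR stays bounded away from zero. At $\beta=0.9$, the largest Polyak step size allowed in [9] overfits in both forms.

3). For the extrapolation form with $\beta>1/3$, shrinking the step size does not restore the optimal rate. With effective step size $\tilde\gamma$ and $8n\log n\le t\le n^{3/2}$, its worst-case EPR is $\Theta(\min\{1,\,1/(\tilde\gamma t)+\tilde\gamma^2t\})$.

Section 2 discusses earlier work, and Section 3 fixes the setting. Sections 4 and 5 state the results, which are proved in Section 6. Section 7 concludes.

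## 2 Related Work

### 2.1 Optimization Analysis

The bound $\beta<1/3$ goes back to the inertial proximal method of Alvarez and Attouch [1]. For the extrapolation form, $\alpha\Gamma<2$ is the sufficient condition for convergence of deterministic iterates given by Liang, Fadili and Peyré [12, Theorem 2.3]. Our energy inequality for that form adapts this type of argument to two trajectories. What is new is that the condition governs generalization, in both directions.

Our lower bound starts from a planar oscillation, following the linear-systems view of Lessard, Recht and Packard [11]. Rotations were used to test parameter conditions for inertial fixed-point iterations in [5], and planar cycles were realized by convex functions in [6].

### 2.2 Stability and Generalization Analysis

Besides [9], the closest upper bound is due to Ramezani-Kebrya et al. [14]. Their projected SGDM is the extrapolation form of Polyak's method. Their guarantee for constant momentum needs strong convexity, Lipschitz losses, and $\beta$ below the product of the step size and the strong convexity parameter. Chen, Jin and Yu [4] treat quadratics. Attia and Koren [3] show that full-batch Nesterov acceleration with $\beta_t\to1$ is not uniformly stable, but do not bound its population risk from below.

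Overfitting of gradient methods is known for *nonsmooth* convex losses [2, 13, 15]. In particular, Vansover-Hager, Koren and Livni [17] prove a lower bound of order $\min\{1,1/(\eta t)+\eta\sqrt t\}$ for SGD after order $n\log n$ steps. From these works we borrow the ideas of recording past examples in the iterate and waiting until the whole sample has been seen. Our losses are smooth, so projected SGD generalizes on them. We know of no earlier overfitting lower bound for projected momentum on smooth convex losses.

## 3 Problem Setup

### 3.1 Optimization and Generalization

A *problem* consists of a data distribution, a closed convex set $\mathcal W\subseteq\mathbb R^d$ containing $0$, and a loss $\ell$. We always assume that each $\ell(\cdot;z)$ is nonnegative, convex and $\alpha$-smooth on $\mathbb R^d$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, put
$$L_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad L(w)=\mathbb E_z[\ell(w;z)].$$
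We write $w^*$ for a minimizer of $L$ over $\mathcal W$, and $\Pi$ for the projection onto $\mathcal W$.

### 3.2 Algorithmic Stability

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. The on-average model stability $\epsilon$ of an algorithm $A$ is defined by $\epsilon^2=\frac1n\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2$.

**Lemma 3.1** ([10]). *For every $\rho>0$,*
$$\mathbb E[L(A(S))-L_S(A(S))]\le\frac\alpha\rho\,\mathbb E[L_S(A(S))]+\frac{\alpha+\rho}2\,\epsilon^2 .$$

We also use two standard properties of a nonnegative, convex, $\alpha$-smooth function $f$. It is *self-bounding*, meaning $\|\nabla f\|^2\le2\alpha f$. Its gradient is *co-coercive*, meaning $\|\nabla f(w)-\nabla f(w')\|^2\le\alpha\langle\nabla f(w)-\nabla f(w'),w-w'\rangle$.

### 3.3 Projected Stochastic Gradient Descent with Momentum

As in [9], the parameters are $\beta\in[0,1)$, $\gamma\ge0$ and $\eta>0$. Put
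$$\tilde\gamma=\gamma+\frac{\eta}{1-\beta},\qquad \hat\gamma=\gamma+\frac{\eta}{(1-\beta)^2},\qquad s=(1-\beta)\tilde\gamma,\qquad\theta=\frac{\beta\gamma}s .$$
Let $w_1=0$ and $g_k=\nabla\ell(w_k;z_{i_k})$, where the $i_k$ are independent and uniform on $[n]$. The **buffer form** starts from $m_0=0$ and iterates
$$m_k=\beta m_{k-1}+g_k,\qquad w_{k+1}=x_k=\Pi(w_k-\gamma g_k-\eta m_k).\tag{B}$$
The **extrapolation form** starts from $x_0=x_{-1}=w_1$ and iterates
$$x_k=\Pi\big(x_{k-1}+\beta(x_{k-1}-x_{k-2})-sg_k\big),\qquad w_{k+1}=x_k+\theta(x_k-x_{k-1}).\tag{E}$$
For (E) we assume $\eta\ge\beta\gamma$, so that $0\le\theta\le\beta$. The endpoints are Polyak's momentum ($\gamma=0$) and Nesterov's momentum ($\eta=\beta\gamma$). When $\mathcal W=\mathbb R^d$, both forms produce the iterates studied in [9].

The output is $\bar w_t=\frac1t\sum_{k=1}^tw_k$. In both forms it is a convex combination of $w_1,x_1,\dots,x_{t-1}$, so it lies in $\mathcal W$. Finally, define
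$$\Gamma=\begin{cases}\hat\gamma^2/\tilde\gamma&\text{for (B)},\\ s(1-\theta)^2/(1-3\beta)&\text{for (E) with }\beta<1/3,\\ \infty&\text{for (E) with }\beta\ge1/3.\end{cases}$$

## 4 Generalization and Optimization Analysis of Projected SGDM

### 4.1 Stability Bounds

The first lemma shows that both forms obey the basic inequality of SGD, with $\tilde\gamma$ governing progress and $\Gamma$ governing the second-order error.

**Lemma 4.1.** *Let $\Gamma<\infty$. Run the same form from $w_1,w_1'\in\mathcal W$, with arbitrary vectors $g_k$ and $g_k'$ as gradients. There are numbers $V_k\ge\frac12\|w_k-w_k'\|^2$ with $V_1=\|w_1-w_1'\|^2$ and*
$$V_{k+1}\le V_k-2\tilde\gamma\langle g_k-g_k',w_k-w_k'\rangle+\tilde\gamma\Gamma\|g_k-g_k'\|^2 .$$

**Theorem 4.2** (Stability bounds). *Suppose $\alpha\Gamma\le2$. Let $w_k^{(i)}$ be the iterates on $S^{(i)}$ with the same indices. Then*
$$\mathbb E\|w_{t+1}-w_{t+1}^{(i)}\|^2\le\frac{16e\alpha\tilde\gamma}{n}\Big(\Gamma+\frac{2\tilde\gamma t}n\Big)\sum_{k=1}^t\mathbb E[L_S(w_k)].$$

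For the two classical methods, the condition $\alpha\Gamma\le2$ reads as follows.

| | Buffer form | Extrapolation form |
|---|---|---|
| Polyak | $\alpha\eta\le2(1-\beta)^3$ | $\alpha\eta\le2(1-3\beta)$ |
| Nesterov | $\alpha\gamma\le\dfrac{2(1-\beta)^3}{(1-\beta+\beta^2)^2}$ | $\alpha\gamma\le\dfrac{2(1-3\beta)}{(1-\beta)^2}$ |

**Remark 4.3.** Without constraints, [9] allows $\alpha\eta\le(1-\beta)^2/((1+\beta)(3-\beta))$ for Polyak's momentum. The table is smaller by a factor of order $1-\beta$ for (B), and allows no step size for (E) once $\beta\ge1/3$. Section 5 shows that both restrictions are necessary.

### 4.2 Optimization Analysis

From now on, $\mathcal W$ lies in the unit ball.

**Theorem 4.4** (Optimization error bounds). *If $\varrho:=\sqrt{\alpha\Gamma/2}<1$, then*
$$\frac1t\sum_{k=1}^t\mathbb E[L_S(w_k)]-L(w^*)\le\frac1{2(1-\varrho)\tilde\gamma t}+\frac{\alpha\Gamma}{(1-\varrho)^2}L(w^*).$$

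## 5 Excess Population Risk of Projected SGDM

Combining the two preceding theorems gives a risk bound below the threshold.

**Theorem 5.1** (EPR below the threshold). *Suppose $\alpha\Gamma<2$, and put $\xi=\alpha\Gamma+\alpha\tilde\gamma t/n$. For a universal constant $C$,*
$$\mathbb E[L(\bar w_t)]-L(w^*)\le\frac C{(1-\varrho)^2}\Big(\frac{(1+\xi)^2}{\tilde\gamma t}+\xi(1+\xi)L(w^*)\Big).$$

Our main result is the converse.

**Theorem 5.2** (Overfitting above the threshold). *Fix either form and $\alpha,\beta,\gamma,\eta$ with $\alpha\Gamma>2$. There are $c,C>0$ with the following property. For all $n\ge C$ and $8n\log n\le t\le n^{3/2}$, there is a problem with $d\le Ct^3\log n$ and $L(w^*)\le1/t$ on which, with probability at least $1-C/n$,*
$$L_S(\bar w_t)\le1/t\qquad\text{and}\qquad L(\bar w_t)-L(w^*)\ge c .$$

On this problem, Lemma 3.1 with $\rho=\alpha$ shows that the on-average model stability is bounded away from zero for large $n$. The two theorems immediately give a dichotomy.

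**Corollary 5.3** (Exact threshold). *Fix either form and $\alpha,\beta,\gamma,\eta$, and let $t=\lceil8n\log n\rceil$. The worst-case expected EPR over problems with $L(w^*)\le1/t$ is $O(\log n/n)$ if $\alpha\Gamma<2$, and $\Omega(1)$ if $\alpha\Gamma>2$.*

We now let the step size depend on $n$ and $t$. Let $\mathcal E$ be the supremum of the expected EPR over all problems, in any dimension, whose losses are $1$-smooth and $1$-Lipschitz and satisfy $\ell(0;z)\le1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta$.

**Theorem 5.4** (Rates of the two forms). *Let $n$ exceed a constant depending on $\beta$.*

1. *For (B) with any $\beta$, and for (E) with $\beta<1/3$, the choice $\tilde\gamma=\sqrt n/t$ gives $\mathcal E\lesssim n^{-1/2}$ for every $t\ge n$.*
2. *For (E) with $\beta>1/3$, every $\tilde\gamma>0$ and $8n\log n\le t\le n^{3/2}$,*
$$\mathcal E\asymp\min\Big\{1,\ \frac1{\tilde\gamma t}+\tilde\gamma^2t\Big\}.$$
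*In particular, $\inf_{\tilde\gamma}\mathcal E\asymp t^{-1/3}$.*

**Remark 5.5.** Take $\beta=0.9$ and $t=\lceil8n\log n\rceil$. With the tuning $\tilde\gamma\asymp\sqrt n/t$ of [9], the worst-case EPR is $O(n^{-1/2})$ for (B) and $\Theta(1/\log n)$ for (E). With $\tilde\gamma=t^{-1/2}$, it is $O(\sqrt{\log n/n})$ for (B) and $\Theta(1)$ for (E). Once (E) has made $8\log n$ passes, it needs order $\sqrt n$ passes to reach the rate $n^{-1/2}$.

## 6 Technical Proofs

### 6.1 Proofs of Stability Bounds

**Proof of Lemma 4.1.** Write $\delta=g_k-g_k'$. We use the inequality $\langle(\Pi u-\Pi u')-(u-u'),\Pi u-\Pi u'\rangle\le0$.

*Form (B).* Put $a_k=w_k-w_k'$, $d=a_{k+1}-a_k$, $u_k=(1-\beta)(m_{k-1}-m_{k-1}')$ and $\kappa=\hat\gamma-\tilde\gamma=\beta\eta/(1-\beta)^2$. Then
$$u_{k+1}=\beta u_k+(1-\beta)\delta,\qquad\gamma\delta+\eta(m_k-m_k')=\tilde\gamma\delta-\kappa(u_{k+1}-u_k).$$
Hence $\langle d+\tilde\gamma\delta-\kappa(u_{k+1}-u_k),a_{k+1}\rangle\le0$. For $U_k=\|a_k\|^2-2\kappa\langle a_k,u_k\rangle$, this gives
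$$\begin{aligned}U_{k+1}-U_k+2\tilde\gamma\langle\delta,a_k\rangle&\le-\|d\|^2-2\langle\tilde\gamma\delta+\kappa u_k,d\rangle\\&\le\|\tilde\gamma\delta+\kappa u_k\|^2\le\hat\gamma\big(\tilde\gamma\|\delta\|^2+\kappa\|u_k\|^2\big).\end{aligned}$$
By convexity, $\|u_{k+1}\|^2-\|u_k\|^2\le(1-\beta)(\|\delta\|^2-\|u_k\|^2)$. Since $\hat\gamma^2=\tilde\gamma\Gamma$, the recursion holds for
$$V_k=U_k+\frac{\kappa\hat\gamma}{1-\beta}\|u_k\|^2 .$$
Minimizing over $u_k$ and using $\kappa\le\beta\hat\gamma$ gives $V_k\ge(1-\beta(1-\beta))\|a_k\|^2\ge\frac34\|a_k\|^2$.

*Form (E).* Put $a_k=x_k-x_k'$, $d_k=a_k-a_{k-1}$ and $U_k=(1-\beta)\|a_k\|^2+2\beta\langle a_k,d_k\rangle$. We have $\langle d_k-\beta d_{k-1}+s\delta,a_k\rangle\le0$ and $a_k=w_k-w_k'+d_k-\theta d_{k-1}$. Therefore
$$U_k-U_{k-1}+2s\langle\delta,w_k-w_k'\rangle\le-(1-\beta)\|d_k\|^2+2\beta\langle d_k,d_{k-1}\rangle-2s\langle\delta,d_k-\theta d_{k-1}\rangle .$$
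Let $\kappa=s/\Gamma=(1-3\beta)/(1-\theta)^2\le1$. The last term is at most $s\Gamma\|\delta\|^2+\kappa\|d_k-\theta d_{k-1}\|^2$. After expanding, $2\langle d_k,d_{k-1}\rangle$ has coefficient $\beta-\kappa\theta\ge0$, so we may replace it by $\|d_k\|^2+\|d_{k-1}\|^2$. The right side is then at most
$$s\Gamma\|\delta\|^2+\chi\big(\|d_{k-1}\|^2-\|d_k\|^2\big),\qquad\chi=\beta-\frac{(1-3\beta)\theta}{1-\theta}\ge\frac{2\beta^2}{1-\beta}.$$
So the recursion holds for $V_{k+1}=(U_k+\chi\|d_k\|^2)/(1-\beta)$.

With $b=\beta d_k/(1-\beta)$, the bound on $\chi$ gives $V_{k+1}\ge\|a_k+b\|^2+\|b\|^2$. The vector $w_{k+1}-w_{k+1}'=a_k+\theta d_k$ lies on the segment from $a_k$ to $a_k+b$. Its squared norm is therefore at most $2V_{k+1}$. ∎

**Proof of Theorem 4.2.** We apply Lemma 4.1 to the two runs and follow the argument of [10]. If $i_k\ne i$, co-coercivity and $\alpha\Gamma\le2$ give $V_{k+1}\le V_k$. If $i_k=i$, the gradient difference is $\delta_k=\nabla\ell(w_k;z_i)-\nabla\ell(w_k^{(i)};z_i')$. Self-bounding and symmetry give $\mathbb E\|\delta_k\|^2\le8\alpha\mathbb E[L_S(w_k)]$. Since $i_k$ is independent of the data and the past,
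$$\begin{aligned}\mathbb EV_{k+1}&\le\mathbb EV_k+\frac1n\mathbb E\big[2\tilde\gamma\|\delta_k\|\|w_k-w_k^{(i)}\|+\tilde\gamma\Gamma\|\delta_k\|^2\big]\\&\le\Big(1+\frac1t\Big)\mathbb EV_k+\frac{\tilde\gamma}n\Big(\Gamma+\frac{2\tilde\gamma t}n\Big)\mathbb E\|\delta_k\|^2 .\end{aligned}$$
Iterate from $V_1=0$, using $(1+1/t)^t\le e$ and $\|w_{t+1}-w_{t+1}^{(i)}\|^2\le2V_{t+1}$. ∎

### 6.2 Proofs of Optimization and Risk Upper Bounds

**Proof of Theorem 4.4.** Let $w_S$ minimize $L_S$ over $\mathcal W$. Apply Lemma 4.1 with the constant run $w_k'=w_S$, $g_k'=0$:
$$\sum_k\langle g_k,w_k-w_S\rangle\le\frac1{2\tilde\gamma}+\frac{\varrho^2}\alpha\sum_k\|g_k\|^2 .$$
Put $g_k^S=\nabla\ell(w_S;z_{i_k})$. We have $\|g_k\|^2\le\|g_k-g_k^S\|^2/\varrho+\|g_k^S\|^2/(1-\varrho)$. Co-coercivity and self-bounding then give
$$\frac{\varrho^2}\alpha\|g_k\|^2\le\varrho\langle g_k-g_k^S,w_k-w_S\rangle+\frac{\alpha\Gamma}{1-\varrho}\ell(w_S;z_{i_k}).$$
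Because $\bar w_t\in\mathcal W$, we have $\sum_k\mathbb E\langle g_k^S,w_k-w_S\rangle=t\,\mathbb E\langle\nabla L_S(w_S),\bar w_t-w_S\rangle\ge0$. Thus
$$(1-\varrho)\sum_k\mathbb E\langle\nabla L_S(w_k),w_k-w_S\rangle\le\frac1{2\tilde\gamma}+\frac{\alpha\Gamma t}{1-\varrho}\mathbb E[L_S(w_S)].$$
Convexity and $\mathbb E[L_S(w_S)]\le L(w^*)$ finish the proof. ∎

**Proof of Theorem 5.1.** Let $\bar L=\frac1t\sum_k\mathbb E[L_S(w_k)]\ge\mathbb E[L_S(\bar w_t)]$. By Theorem 4.2 and convexity, the output $\bar w_t$ has $\epsilon^2\le32e\xi^2\bar L/\alpha$. Lemma 3.1 with $\rho=\alpha/\xi$ bounds the generalization gap by $(\xi+16e\xi(1+\xi))\bar L$. Now apply Theorem 4.4. ∎

**Proof of the upper bounds in Theorem 5.4.** In part 1 we have $\Gamma\lesssim\tilde\gamma\le n^{-1/2}$ and $\xi\lesssim n^{-1/2}$, so Theorem 5.1 applies.

In part 2 the EPR is at most $2$, so we may assume $\tilde\gamma^2t\le1$. Let $d_k=x_k-x_{k-1}$. From $\|d_k\|\le\beta\|d_{k-1}\|+s$ we get $\|d_k\|\le\tilde\gamma$. The vector $\nu_k=\beta d_{k-1}-sg_k-d_k$ is an outward normal to $\mathcal W$ at $x_k$, of norm at most $2\tilde\gamma$. The usual auxiliary sequence $y_k=x_k+\beta d_k/(1-\beta)$ satisfies
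$$y_k=y_{k-1}-\tilde\gamma g_k-\nu_k/(1-\beta).$$

Consider any sequence $v_{k+1}=\Pi(v_k-\tilde\gamma g_k')=v_k-\tilde\gamma g_k'-\nu_k'$ in $\mathcal W$ with $\|g_k'\|\le1$. The vectors $y_{k-1}-v_k$, $w_k-v_k$ and $x_k-v_{k+1}$ differ by $O(\tilde\gamma)$. Also $\langle\nu_k/(1-\beta)-\nu_k',x_k-v_{k+1}\rangle\ge0$. Expanding the square gives
$$\|y_k-v_{k+1}\|^2\le\|y_{k-1}-v_k\|^2-2\tilde\gamma\langle g_k-g_k',w_k-v_k\rangle+O(\tilde\gamma^2).$$
Taking $v_k=w^*$ and $g_k'=0$ yields $\mathbb E[L_S(\bar w_t)-L_S(w^*)]\lesssim1/(\tilde\gamma t)+\tilde\gamma$. Next let $v_k$ be projected SGD from $0$ with the same indices. The inner product is then nonnegative, so $\|\bar w_t-\bar v_t\|^2\lesssim\tilde\gamma^2t$. By Theorem 5.1 with zero momentum, the expected EPR of $\bar v_t$ is $O(1/(\tilde\gamma t)+\tilde\gamma t/n)$.

The function $D(w)=L(w)-L(w^*)-\langle\nabla L(w^*),w-w^*\rangle$ is nonnegative and $1$-smooth, and $D\le L-L(w^*)$ on $\mathcal W$. Self-bounding gives $D(\bar w_t)\le2D(\bar v_t)+\|\bar w_t-\bar v_t\|^2$. By convexity of $L_S$,
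$$\langle\nabla L(w^*),\bar w_t-w^*\rangle\le L_S(\bar w_t)-L_S(w^*)+2\|\nabla L(w^*)-\nabla L_S(w^*)\|.$$
The last term has mean at most $2/\sqrt n\le1/(\tilde\gamma t)+\tilde\gamma t/n$. Adding these bounds gives
$$\mathcal E\lesssim\frac1{\tilde\gamma t}+\tilde\gamma^2t+\frac{\tilde\gamma t}n .$$
If $\tilde\gamma\ge1/n$, the third term is at most the second. Otherwise $\tilde\gamma t\le\sqrt n$, and it is at most the first. ∎

### 6.3 Proofs of Risk Lower Bounds

We treat two cases together.

- **Case I** is the setting of Theorem 5.2. Fix $a$ with $2s/\Gamma<a<s\alpha$. Constants may depend on $\alpha,\beta,\gamma,\eta$.
- **Case II** is form (E) with $\beta>1/3$ and $\alpha=1$. Set $a=0$. Constants depend only on $\beta$.

Constants never depend on $n$ or $t$. We will prescribe a trajectory for almost every sequence of examples, and take $\mathcal W$ to be the convex hull of all of them. Each step launches a short oscillation in a fresh plane labelled by the entire history. The oscillation leaves a small permanent offset, which only unseen examples penalize.

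Let $\mathcal A$ be the Banach algebra of real power series in $\zeta$, normed by the sum of absolute values of the coefficients. It acts on sequences that vanish at negative times, with $(\zeta u)_k=u_{k-1}$. Define

| | $P$ | $F$ | $Q$ |
|---|---|---|---|
| (B) | $1-\zeta$ | $(1+\theta-\theta\zeta)/(1-\beta\zeta)$ | $1$ |
| (E) | $(1-\zeta)(1-\beta\zeta)$ | $1$ | $1+\theta-\theta\zeta$ |

and put $H=\zeta FQ$. For (B), note that $sF=\gamma+\eta/(1-\beta\zeta)$. Both $F$ and $Q$ are invertible in $\mathcal A$. With $x_k=g_k=0$ for $k\le0$, both algorithms read
$$x_k=\Pi\big(x_k-(Px)_k-s(Fg)_k\big),\qquad w_{k+1}=(Qx)_k.\tag{6.1}$$
The argument of $\Pi$ does not depend on $x_k$, since $P(0)=1$. In Case II, $Q$ will affect the constants only through the bound $\|Q\|\le3$.

#### 6.3.1 Two Auxiliary Lemmas

The first lemma constructs the oscillation. It is the only place where we use that the parameters exceed the threshold. Identify $\mathbb C$ with $\mathbb R^2$.

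**Lemma 6.1.** *There are $K\in\mathbb N$, $\delta>0$ and complex sequences $x^\circ,G^\circ$ with the following properties. Put $w^\circ=Qx^\circ$ and $\nu^\circ=-Px^\circ-\zeta FG^\circ$. For $l\ge K$ we have $x_l^\circ=w_l^\circ=\delta$ and $\nu_l^\circ=G_l^\circ=0$. Moreover,*
$$\sum_l\big(\langle\nu_l^\circ,x_l^\circ\rangle-\delta|\nu_l^\circ|\big)>0.\tag{6.2}$$
*In Case II, $G^\circ=0$. In Case I,*
$$\sum_l\big(\langle G_l^\circ,w_l^\circ\rangle-|G_l^\circ|^2/a-\delta|G_l^\circ|\big)>0.\tag{6.3}$$

**Proof.** Let $p_0=1$ for (B) and $p_0=1-3\beta$ for (E). At $\zeta_0=e^{-\mathrm i\omega}$, as $\omega\to0$,
$$\operatorname{Re}P=\frac{p_0}2\omega^2+o(\omega^2),\qquad|H|-\operatorname{Re}H=\frac{(\operatorname{Im}H)^2}{|H|+\operatorname{Re}H}=\frac{H'(1)^2}{2H(1)}\omega^2+o(\omega^2).$$
The ratio $H'(1)^2/H(1)$ equals $\Gamma/s$ for (B) and $(1-\theta)^2$ for (E). In both cases our assumptions give $p_0<aH'(1)^2/(2H(1))$. We can therefore fix $\omega$ so that $\operatorname{Re}P<\frac a2(|H|-\operatorname{Re}H)$ at $\zeta_0$.

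In Case I, the infimum of $\operatorname{Re}(hH)$ over the disc $|h|^2<a\operatorname{Re}h$ is $-\frac a2(|H|-\operatorname{Re}H)$. So some $h$ in this disc satisfies $\operatorname{Re}(P+hH)(\zeta_0)<0$. In Case II, $h=0$ satisfies the same inequality.

Let $u_l=e^{\mathrm il\omega}$ for $0\le l<J$, and $u_l=0$ otherwise. Provisionally set $x^\circ=(1-\beta\zeta)u$ and $G^\circ=hw^\circ$. Then $\nu^\circ=-(P+hH)(1-\beta\zeta)u$, where the multiplier is a polynomial of degree at most $3$. All four sequences vanish for $l\ge K:=J+3$. For $3\le l<J$,
$$\langle\nu_l^\circ,x_l^\circ\rangle=-|1-\beta\zeta_0|^2\operatorname{Re}(P+hH)(\zeta_0)>0 .$$
The remaining six terms are bounded independently of $J$. Hence (6.2) holds with $\delta=0$ for large $J$. In Case I so does (6.3), whose left side is $(\operatorname{Re}h-|h|^2/a)\sum_l|w_l^\circ|^2$.

Now add $\delta$ to every $x_l^\circ$ with $l\ge0$, keeping $G^\circ$ fixed. Since $P(1)=0$ and $Q(1)=1$, the sequences have the required values for $l\ge K$. The strict inequalities persist for small $\delta>0$. ∎

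The second lemma provides linear filters that distinguish recent histories. For $T\in\mathcal A$ with coefficients $[T]_l$ and a bounded sequence $b$, write $T\cdot b=\sum_l[T]_lb_l$.

**Lemma 6.2.** *Let $M=K+2$. There are a finite set $\Lambda\subset[5,\infty)$, a number $a_0\in[0,a/2]$ that is positive in Case I, and $c>0$ with the following property. The series $T_\lambda=F/(\lambda+P+a_0H)$ belong to $\mathcal A$ and satisfy*
$$\sum_{\lambda\in\Lambda}(T_\lambda\cdot b)^2\ge c$$
*for every $\{-1,0,1\}$-valued sequence $b$ with $b_l\ne0$ for some $l<M$. In Case I the same holds for $QT_\lambda$.*

**Proof.** We first show that polynomials in $P$ are dense in $\mathcal A$. It suffices to approximate $\zeta$, and this is trivial if $P=1-\zeta$. Otherwise put $b_0=(1+\beta)/(2\beta)>1$. The series $(b_0-\zeta)^2$ is an affine function of $P$. By Wiener's lemma, its spectrum in the complexification of $\mathcal A$ is its range on the closed unit disc, which avoids $(-\infty,0]$. On the complement of that ray, Runge's theorem approximates the principal square root locally uniformly by polynomials. Holomorphic functional calculus then makes $b_0-\zeta$ a norm limit of polynomials in $P$. We may replace their coefficients by their real parts.

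Since $\|P\|\le4$, we have $(\lambda+P)^{-1}=\sum_m(-P)^m\lambda^{-m-1}$ for $\lambda\ge5$. A continuous functional that annihilates all these inverses annihilates every $P^m$, so it is zero. The inverses therefore span a dense subspace. This remains true after multiplication by $F$ or $QF$.

Choose a finite $\Lambda$ so that each $\zeta^l$ with $l<M$ is within $1/4$ of a linear combination of the series $F/(\lambda+P)$, $\lambda\in\Lambda$. For small $a_0$, the same combination of the $T_\lambda$ is within $1/2$ of $\zeta^l$. If $b_l\ne0$, its pairing with $b$ has absolute value at least $1/2$. The Cauchy–Schwarz inequality gives the claim. In Case I, choose $\Lambda$ and $a_0$ to work for $QF$ as well. ∎

#### 6.3.2 Proofs of Theorem 5.2 and of the Lower Bound in Theorem 5.4

**Step 1: Histories.** Let the data be uniform on $[N]$, with $N=n^3$. Call a word $\sigma\in[N]^t$ *good* if both of the following hold:

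- (a) each of its letters occurs among its first $\lceil t/4\rceil$ positions;
- (b) any two occurrences of the same three-letter block start at least $K$ positions apart.

The entries of $S$ are distinct except with probability at most $1/n$. The first $\lceil t/4\rceil$ steps sample every index except with probability at most $ne^{-t/(4n)}\le1/n$. Given distinct entries, the sampled word $(z_{i_1},\dots,z_{i_t})$ violates (b) with probability at most $Kt/n^3$. So, with probability at least $1-C/n$, the sampled word is good and contains all of $S$. Call this event $\Omega_0$.

**Step 2: Trajectories.** Let $\mathcal T$ be the set of prefixes of good words, including the empty word. Our space is the orthogonal sum of one block $\mathbb R^N$ for each $\lambda\in\Lambda$ and one plane $\mathbb C$ for each nonempty $u\in\mathcal T$.

Let $p\in\mathcal T$ have length $k$. Let $e$ be the sequence whose terms at times $1,\dots,k$ are the basis vectors $e_{p_1},\dots,e_{p_k}\in\mathbb R^N$, and which is zero at earlier times. A nonempty prefix $u$ of $p$ has *age* $l=k-|u|$, and is *active* for $p$ if $l<K$. For a constant $\varepsilon>0$, define four vectors by the table below, with zero components in all other planes.

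| | Block $\lambda$ | Plane of the prefix of age $l$ |
|---|---|---|
| $x_p$ | $x_p^\lambda=(T_\lambda e)_k$ | $\varepsilon x_l^\circ$ |
| $w_p$ | $w_p^\lambda=(QT_\lambda e)_k$ | $\varepsilon w_l^\circ$ |
| $\nu_p$ | $\lambda x_p^\lambda$ | $\varepsilon\nu_l^\circ$ |
| $G_p$ | $a_0w_p^\lambda$ | $\varepsilon G_l^\circ$ |

Let $v_j$ equal $e_j$ in every block and zero in every plane. Along the successive prefixes of a good word, with $v$ following its letters, the definitions give
$$w=Qx,\qquad\nu=-Px-F(\zeta G-v).\tag{6.4}$$

Put $f_p=\frac12\sum_\lambda\lambda\|x_p^\lambda\|^2$ and $\phi_p=\frac{a_0}2\sum_\lambda\|w_p^\lambda\|^2$. Both are bounded by a constant. We claim that $\varepsilon$ and $c_1>0$ can be chosen so that, for all distinct $p,q\in\mathcal T$,
$$f_q-f_p-\langle\nu_p,x_q-x_p\rangle\ge c_1,\tag{6.5}$$
and, in Case I,
$$\phi_q-\phi_p-\langle G_p,w_q-w_p\rangle-\frac1{2a}\|G_p-G_q\|^2\ge c_1.\tag{6.6}$$
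The blocks contribute to the two left sides the nonnegative amounts
$$\frac12\sum_\lambda\lambda\|x_p^\lambda-x_q^\lambda\|^2\qquad\text{and}\qquad\frac{a_0}2\Big(1-\frac{a_0}a\Big)\sum_\lambda\|w_p^\lambda-w_q^\lambda\|^2 .$$
Pad words on the left with blanks. The letter at *lag* $l$ is the one $l$ positions before the last.

*Suppose $p$ and $q$ differ at some lag below $M$.* Let $j$ be a nonblank letter that one of them has at that lag. Apply Lemma 6.2 to the difference of their indicator sequences of $j$, indexed by lag. It shows that the block contributions are at least a positive constant. The planes contribute $O(\varepsilon^2)$, since only the at most $2K$ active planes are involved. We fix $\varepsilon$ small enough that the blocks dominate.

*Suppose $p$ and $q$ agree at all lags below $M$.* Since $p\ne q$, both have length at least $M$. Each thus has exactly $K$ active prefixes, of ages $0,\dots,K-1$.

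No prefix $u$ is active for both. Indeed, let its ages be $l$ and $l'$, with $l\ge l'$ by symmetry. If $l=l'$, then $p=q$. If $l>l'$, compare the letters at lags $l,l+1,l+2$, all of which are below $M$. They form equal three-letter blocks of $u$ ending at positions $|u|$ and $|u|-(l-l')$. This contradicts (b).

Consequently, in a plane active for $p$, the components of $x_q$ and $w_q$ are $0$ or $\varepsilon\delta$. Also, the plane parts of $G_p$ and $G_q$ are orthogonal. The planes therefore contribute at least $\varepsilon^2$ times the left sides of (6.2) and (6.3), respectively. This proves the claim.

**Step 3: Unseen examples and dimension.** Let $\mathcal C_j$ be the convex hull of $0$ and the vectors $w_p$ for which $p$ is a prefix of a good word containing $j$. For a good word $\sigma$, let $\bar w_\sigma$ be the average of $w_p$ over its prefixes of lengths $0,\dots,t-1$. If $j$ occurs in $\sigma$, then $\bar w_\sigma\in\mathcal C_j$.

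Suppose $j$ does not occur in $\sigma$. Let $\tau_\sigma$ equal $1$ in the planes of the prefixes of $\sigma$ with length in $[t/4,t/2]$, and $0$ elsewhere. By (a), none of these prefixes begins a good word containing $j$. Hence $\tau_\sigma$ is orthogonal to $\mathcal C_j$. In each of these planes, the real part of $\bar w_\sigma$ is at least $\varepsilon(\delta/2-C/t)$. So $\langle\tau_\sigma,\bar w_\sigma\rangle\ge ct$ for large $n$, while $\|\tau_\sigma\|^2\le t$. It follows that
$$\operatorname{dist}(\bar w_\sigma,\mathcal C_j)^2\ge c_2t\qquad\text{whenever }j\text{ does not occur in }\sigma.\tag{6.7}$$

We now reduce the dimension. Given $m$ vectors and $\epsilon'\in(0,1)$, the Johnson–Lindenstrauss lemma [8] provides a linear map into dimension $O(\epsilon'^{-2}\log m)$ that changes each inner product $\langle u,u'\rangle$ among them by at most $\epsilon'\|u\|\|u'\|$. Apply it to all the vectors $x_p,w_p,\nu_p,G_p,v_j,\tau_\sigma$. Here $\log m=O(t\log n)$, and all squared norms are $O(t)$. With $\epsilon'=c/t$, the dimension is $O(t^3\log n)$, and the inner products change by an arbitrarily small constant.

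Replace the vectors and the sets $\mathcal C_j$ by their images, keeping the numbers $f_p,\phi_p$. Linearity preserves (6.4). Inequalities (6.5)–(6.7) persist with smaller $c_1,c_2$, since they follow from bounds on these inner products. So do the bounds $\|v_j\|\le C$, $|\langle v_j,w_p\rangle|\le C$ and $\|x_p\|^2\le Ct$.

**Step 4: The constraint set.** Inequality (6.5) is a subgradient inequality. We convert it into an inequality for normals by adding two coordinates.

Let $F_k=\sum_{l<k}[F]_l$, and fix a unit vector $o\in\mathbb R^2$. We need a bounded sequence $y_k\in\mathbb R^2$, zero for $k\le0$, such that the vectors $h_k=F_ko-(Py)_k$ for $k\ge1$, and $h_0:=h_1$, have three properties:

- (i) $c\le\|h_k\|\le C$;
- (ii) $\langle h_k,y_k-y_{k'}\rangle\ge c\|y_k-y_{k'}\|^2$ for $k\ge1$ and $k'\ge0$;
- (iii) $h_k$ is a uniformly continuous function of $y_k$.

For (E), take $y_k=0$, so that $h_k=o$. For (B), take a unit vector $o_0\perp o$, let $o_k$ be the normalization of $o_{k-1}+F_ko$, and put $y_k=o_k-o_0$. Since $F_k\ge1$ and $\langle o_{k-1},o\rangle\ge0$, we have $\|o_{k-1}+F_ko\|\ge\sqrt2$. The identity $h_k=(\|o_{k-1}+F_ko\|-1)o_k$ then gives (i) and (ii). The numbers $\langle o_k,o_0\rangle$ are positive and decrease strictly to zero. So the $y_k$ are distinct and converge to a limit different from all of them. Since $h_k$ converges too, (iii) follows.

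For a constant $R\ge1$ and $p$ of length $k$, define
$$\hat x_p=\Big(x_p,\ Ry_k-\frac{f_ph_k}{R\|h_k\|^2}\Big),\qquad\hat v_j=(v_j,Ro),\qquad\hat G_p=(G_p,0).$$
Define $\hat w_p$ and $\hat\nu_p$ from these by (6.4). Then $\hat\nu_p=(\nu_p,\,Rh_k+O(1/R))$.

Let $p$ be nonempty, let $q\ne p$ have length $k'$, and put $\Delta=\|y_k-y_{k'}\|$. Expanding and using (6.5), (i) and (ii), with constants independent of $R$,
$$\begin{aligned}\langle\hat\nu_p,\hat x_p-\hat x_q\rangle&=\langle\nu_p,x_p-x_q\rangle-f_p+f_q\frac{\langle h_k,h_{k'}\rangle}{\|h_{k'}\|^2}+R^2\langle h_k,y_k-y_{k'}\rangle+O(\Delta+R^{-2})\\&\ge c_1+cR^2\Delta^2-C\big(\Delta+\|h_k-h_{k'}\|+R^{-2}\big).\end{aligned}$$
By (iii), there is $\Delta_0>0$ such that $C(\Delta+\|h_k-h_{k'}\|)\le c_1/2$ whenever $\Delta\le\Delta_0$. A large constant $R$ now makes the right side nonnegative, both for $\Delta\le\Delta_0$ and for $\Delta>\Delta_0$.

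For a scale $0<r\le c/\sqrt t$, set $\mathcal W=\operatorname{conv}\{r\hat x_p:p\in\mathcal T\}$. This polytope contains $0$ and lies in the unit ball. We have shown that
$$\Pi(r\hat x_p+r\hat\nu_p)=r\hat x_p\qquad\text{for every nonempty }p\in\mathcal T.\tag{6.8}$$

**Step 5: The loss.** We use the interpolation theorem of Taylor, Hendrickx and Glineur [16]. It states that if the left side of (6.6) is nonnegative for all pairs in a finite family, then some convex $a$-smooth function $\Phi$ satisfies $\Phi(w_p)=\phi_p$ and $\nabla\Phi(w_p)=G_p$ for all $p$. In Case I, take this $\Phi$. The empty word gives $\Phi(0)=0$ and $\nabla\Phi(0)=0$, so $\Phi\ge0$. In Case II, all $G_p$ vanish and we take $\Phi=0$.

Put $\mu=(\alpha-a/s)/2>0$. Let $A$ be a constant bounding all $\|\hat v_j\|^2$ and $|\langle\hat v_j,\hat w_p\rangle|$. Define $\psi:\mathbb R\to\mathbb R_+$ as follows. It is zero far to the left, and its derivative rises linearly from $0$ to $1$ on the interval of length $Ar^2/(\mu s^2)$ ending at $-Ar^2/s$. From there on, $\psi'=1$. Thus
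$$\psi(0)=\frac{Ar^2}s+\frac{Ar^2}{2\mu s^2}.$$
Let $D_j$ be the Moreau envelope of $\operatorname{dist}(\cdot,r\mathcal C_j)$ with parameter $1$. It is convex, $1$-smooth and $1$-Lipschitz, and it equals half the squared distance wherever the distance is at most $1$. For $\hat w=(w,y)$, define
$$\ell(\hat w;j)=\frac{r^2}s\Phi\Big(\frac wr\Big)+\psi\Big(-\frac rs\langle\hat v_j,\hat w\rangle\Big)+\mu D_j(w).$$
This loss is nonnegative and convex, with smoothness at most $a/s+\mu+\mu=\alpha$. If $p$ is a prefix of a good word containing $j$, then
$$s\nabla\ell(r\hat w_p;j)=r(\hat G_p-\hat v_j).\tag{6.9}$$

**Step 6: The risk.** Work on $\Omega_0$, and let $\sigma$ be the sampled word. We claim that the $k$-th projected iterate is $r\hat x_p$, where $p$ is the prefix of $\sigma$ of length $k$. If this holds before step $k$, then (6.1), (6.4) and (6.9) show that the point to be projected is $r\hat x_p+r\hat\nu_p$. Equation (6.8) completes the induction.

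The first component of the output $\bar w_t$ is therefore $r\bar w_\sigma$. For every $j$ in $S$, the term $D_j$ vanishes there. By convexity of $\Phi$,
$$L_S(\bar w_t)\le\psi(0)+Cr^2/s .$$
A fresh example lies outside $S$ with probability at least $1/2$. For such an example, (6.7) gives $D_j\ge c_2r^2t/2$ at the output, because the distance to $r\mathcal C_j$ is at most $\|\bar w_t\|\le1$. The $\psi$ term is at least $\psi(0)-Ar^2/s$, and $L(w^*)\le L(0)=\psi(0)$. Hence, for a constant $c_3>0$,
$$L(\bar w_t)-L(w^*)\ge r^2(c_3t-A/s).\tag{6.10}$$

In Case I, $s$ is a constant. Taking $r=c/\sqrt t$ with $c$ small proves Theorem 5.2.

In Case II, $\mu=1/2$. Take $r=c\min\{s,t^{-1/2}\}$ with $c$ small. Then $\ell(0;j)\le1$, and the loss has Lipschitz constant at most $r\sqrt A/s+1/2\le1$. The EPR is nonnegative outside $\Omega_0$, so (6.10) gives
$$\mathcal E\gtrsim\min\{1,\tilde\gamma^2t\}\qquad\text{whenever }st\ge2A/c_3 .$$

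For the other term, take $\mathcal W=[0,1]$ and $b=\frac14\min\{1,1/(\tilde\gamma t)\}$. Use a single loss that has slope $-b$ on $(-\infty,2]$ and then flattens to the value zero with curvature $1$. It satisfies $\ell(0)\le1$. Each step of (E) moves $x_k$ by at most $\tilde\gamma b$, so $\bar w_t\le1/4$ and the EPR is at least $3b/4$. Thus $\mathcal E\gtrsim\min\{1,1/(\tilde\gamma t)\}$. This bound is already of constant order when $st<2A/c_3$. The two examples together prove the lower bound in Theorem 5.4. ∎

## 7 Conclusion

The stability of SGDM on $\mathbb R^d$ does not carry over unchanged to constrained problems, and the outcome depends on how momentum is implemented. The buffer form keeps the optimal rate for every fixed $\beta$, with a step-size threshold of order $(1-\beta)^3/\alpha$. The extrapolation form has no safe constant step size once $\beta\ge1/3$. In the problem that gives its $\tilde\gamma^2t$ term, every training loss is affine along the run, so the memorization is produced by the projection.

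Our results leave open the risk at the boundary $\alpha\Gamma=2$ and the tuned rate at exactly $\beta=1/3$. The hard sets are polytopes with exponentially many vertices, and we do not know the thresholds for simple sets such as balls or boxes.
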